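# Distributed Block-diagonal Approximation with Noisy Labels: Size-free Linear Convergence and the Optimal Exponent 3/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual methods with a block-diagonal Hessian approximation are a standard tool for distributed empirical risk minimization (ERM). For nonsmooth losses, their known linear rates depend on a Kurdyka–Łojasiewicz constant that can deteriorate as the data set grows. In this paper, we show that this constant is not needed when the labels carry independent noise. For every convex Lipschitz loss, every design and every partition, we obtain a linear rate that depends on neither the number of instances nor the number of features. It is governed by $\kappa=R^2/(\lambda s)$, where $R$ bounds the instances, $\lambda$ is the regularization parameter and $s$ is the noise level. On $K$ machines, a two-level method reaches duality gap $\epsilon$ in $O(\sqrt K\kappa^{3/4}\log(1/\epsilon))$ expected rounds, of which only $O(\sqrt K\kappa^{3/5}\log(1/\epsilon))$ carry a vector as long as the model. The exponent $3/5$ is optimal among methods that access the off-diagonal blocks through matrix-vector products.

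## 1. Introduction

When training data are spread over several machines, the cost of learning is often dominated by the synchronization of model-sized vectors. Linearly convergent methods are then attractive, provided that their rate does not degrade with the size of the data. Smooth losses admit such methods. We ask whether the absolute, quantile and hinge losses do as well.

Given instances $X_i\in\mathbb R^{n\times c_i}$, $i=1,\dots,l$, we consider
$$\min_{w\in\mathbb R^n}\ f^P(w):=g(w)+\sum_{i=1}^l\xi_i(X_i^\top w-\zeta_i),\tag{1}$$
where $g$ is $\sigma$-strongly convex and $\zeta_i\in\mathbb R^{c_i}$ is the noise in the $i$-th label. Write $X=[X_1,\dots,X_l]$, $N=\sum_ic_i$ and $\xi(z)=\sum_i\xi_i(z_i)$. The dual problem is
$$\min_{\alpha\in\mathbb R^N}\ f(\alpha):=g^*(X\alpha)+\psi(\alpha),\qquad \psi(\alpha):=\xi^*(-\alpha)-\zeta^\top\alpha .\tag{2}$$
Its optimal value is denoted by $f^*$. Machine $k\in\{1,\dots,K\}$ holds a subset of the instances, with columns $X_{[k]}$ and dual variables $\alpha_{[k]}$. For $M\succeq0$ we write $\|v\|_M^2=v^\top Mv$.

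Lee and Chang (2017, Theorem 4.6) proved that a block-diagonal method with line search converges Q-linearly on (2) under the Kurdyka–Łojasiewicz (KL) inequality
$$f(\alpha)-f^*\le \operatorname{dist}(0,\partial f(\alpha))^2/(2\mu).\tag{3}$$
Restarted acceleration improves the number of rounds to $O(\sqrt{\|X\|^2/(\sigma\mu)}\log(1/\epsilon))$ (Necoara et al., 2019; Fercoq and Qu, 2019). For a Lipschitz loss, however, (3) is an extra hypothesis. Even when it holds and the labels are noisy, $\|X\|^2/(\sigma\mu)$ can grow almost linearly in $l$, as Section 5 shows.

In this work, we replace (3) by the assumption that the $\zeta_i$ are independent with noise level $s$. For $C$-Lipschitz losses, define
$$\kappa:=\max\Big\{1,\frac{C\|X\|_F^2}{\sigma s}\Big\},\qquad G:=\frac{C^2l\|X\|_F^2}{\sigma}.\tag{4}$$
In the usual scaling $C=1/l$, $\sigma=\lambda$, $\|X_i\|_F\le R$, we have $\kappa\le\max\{1,R^2/(\lambda s)\}$ and $G\le R^2/\lambda$. Neither bound involves $l$ or $n$. We prove three results.

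- With probability $1-\delta$, the method of Lee and Chang converges Q-linearly and needs $O(K\kappa^{3/2}\delta^{-1}\log(1/\epsilon))$ iterations (Theorem 4.6).
- A two-level method needs $O(\sqrt K\kappa^{3/4}\log(G/\epsilon))$ rounds in expectation. Only $O(\sqrt K\kappa^{3/5}\log(G/\epsilon))$ of them communicate an $n$-vector, and the others communicate at most $\kappa^{3/5}$ numbers (Theorem 4.8).
- Already for $K=2$, every method based on matrix-vector products needs $\Omega(\kappa^{3/5}/\log^{3/10}\kappa)$ products to reach accuracy $\kappa^{-18}$, even if it knows the diagonal blocks (Theorem 4.12).

Label noise thus gives nonsmooth losses a size-free linear rate. They remain strictly harder than their noise-averaged versions, for which accelerated gradient attains the exponent $1/2$.

Section 2 presents the algorithms, and Section 3 their distributed implementation. Section 4 proves the upper and lower bounds. Earlier work is discussed in Section 5 and specific models in Section 6. Limitations and conclusions are in Sections 7 and 8.

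## 2. Algorithm

The following assumption is in force throughout, and we take $X\neq0$.

**Assumption 2.1** *The function $g$ is proper, closed and $\sigma$-strongly convex. Each $\xi_i$ is convex and $C$-Lipschitz.*

It follows that $\nabla g^*$ is $(1/\sigma)$-Lipschitz and that $\min f^P=-f^*$. Every $\alpha\in\operatorname{dom}f$ has $\|\alpha_i\|\le C$, so (2) has a solution. We put
$$w(\alpha):=\nabla g^*(X\alpha),\qquad \operatorname{gap}(\alpha):=f^P(w(\alpha))+f(\alpha).$$
The gap bounds both the primal and the dual suboptimality.

We first recall the method of Lee and Chang, with the undamped matrix $B=\sigma^{-1}\operatorname{blockdiag}(X_{[k]}^\top X_{[k]})$. At $\alpha^t$, let
$$\Delta_t(d):=w(\alpha^t)^\top Xd+\psi(\alpha^t+d)-\psi(\alpha^t).$$
Given $\beta,\tau\in(0,1)$, the method computes
$$d^t\in\arg\min_d\ \Delta_t(d)+\tfrac12\|d\|_B^2,\qquad \alpha^{t+1}=\alpha^t+\eta_td^t,\tag{5}$$
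where $\eta_t$ is the largest $\eta\in\{1,\beta,\beta^2,\dots\}$ with $f(\alpha^t+\eta d^t)\le f(\alpha^t)+\tau\eta\Delta_t(d^t)$.

Our second method replaces the line search by a search that couples the machines through a low-dimensional subspace. To allow a general regularizer, let $h=g-\frac\sigma2\|\cdot\|^2$. Then $g^*(v)=\min_u\{h^*(u)+\|v-u\|^2/(2\sigma)\}$. For $x=(\alpha,u)$, define
$$v(x):=X\alpha-u,\qquad \Psi(x):=\psi(\alpha)+h^*(u),\qquad F(x):=\frac{\|v(x)\|^2}{2\sigma}+\Psi(x).$$
We have $F(x)\ge f(\alpha)$, with equality at $u=u(\alpha):=X\alpha-\sigma w(\alpha)$. For $g=\frac\sigma2\|\cdot\|^2$, the variable $u$ is always zero.

Put $\theta_j=2/(j+1)$ and $A_j=j(j+1)/4$, and fix an integer $m\ge1$. Suppose that $F=F_1+F_2+\Psi$, where $F_1,F_2$ are convex quadratic forms satisfying
$$F_1(x)\le\tfrac12|x|^2,\qquad F_2(x)\le\tfrac12A_m|x|^2\tag{6}$$
for a Euclidean seminorm $|\cdot|$. Algorithm 1 is a form of accelerated gradient sliding (Lan and Ouyang, 2022).

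**Algorithm 1: One epoch of length $T$**

Given $x$, set $z\leftarrow x$. For $t=1,\dots,T$, with $\theta=\theta_t$:

1. Let $\ell$ be the linearization of $F_1$ at $(1-\theta)x+\theta z$. Define
$$\Phi(e):=\theta^{-1}F_2((1-\theta)x+\theta e),\qquad \Lambda(e):=\ell(e)+\Psi(e)+\tfrac\theta2|e-z|^2 .$$
2. Set $e_0=\bar e_0=z$. For $j=1,\dots,m$, let $\ell_j$ be the linearization of $\Phi$ at $(1-\theta_j)\bar e_{j-1}+\theta_je_{j-1}$, compute
$$e_j\in\arg\min_e\ \tfrac j2(\ell_j+\Lambda)(e)+\tfrac\theta2(A_m+A_{j-1})|e-e_{j-1}|^2,\tag{7}$$
and set $\bar e_j=(1-\theta_j)\bar e_{j-1}+\theta_je_j$.
3. Set $x\leftarrow(1-\theta)x+\theta\bar e_m$ and $z\leftarrow e_m$.

Output $x$.

## 3. Distributed Implementation for Dual ERM

We now choose the splitting and the seminorm so that (7) is solved locally.

### 3.1 Update Direction

Fix an integer $q\ge1$ and let $m=\lceil q^{1/4}\rceil$. Each machine broadcasts the left singular vectors of $X_{[k]}$ whose squared singular value exceeds $\|X\|_F^2/q$. There are fewer than $q$ such vectors in total. The orthogonal projector $P$ onto their span satisfies
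$$\|(I-P)X_{[k]}\|^2\le\|X\|_F^2/q\quad\text{for all }k.\tag{8}$$
Let $D=I-P+P/A_m$. Then $0\prec D\preceq I$, because $P=0$ if $q=1$ and $A_m>1$ otherwise. We use
$$F_1(x)=\frac{\|(I-P)v(x)\|^2}{2\sigma},\qquad F_2(x)=\frac{\|Pv(x)\|^2}{2\sigma},$$
$$B_q=\sigma^{-1}\operatorname{blockdiag}(X_{[k]}^\top DX_{[k]}),\qquad |x|^2=2K\|\alpha\|_{B_q}^2+\frac2\sigma\|u\|_D^2 .$$
By Cauchy–Schwarz,
$$\|X\alpha\|_D^2\le\sigma K\|\alpha\|^2_{B_q}.\tag{9}$$
Hence $\|v(x)\|_D^2\le\sigma|x|^2$, which gives (6).

### 3.2 Local Solver at Each Machine

Problem (7) separates into one problem for each $\alpha_{[k]}$ and one for $u$. The former are local dual ERM problems with bounded domains. The latter is strongly convex, involves only shared quantities, and is solved by every machine. As in the theorem of Lee and Chang, we assume exact local solutions.

### 3.3 Stopping Criterion

The duality gap lets us find the epoch length by doubling. For $0<\epsilon\le G$, put $L_\epsilon=\lceil2\log_2(2G/\epsilon)\rceil$.

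**Algorithm 2: Two-level block-diagonal approximation**

1. Form $P$. Let $w^0=\nabla g^*(0)$, choose $-\alpha^0\in\partial\xi(X^\top w^0-\zeta)$, and set $x^0=(\alpha^0,u(\alpha^0))$.
2. For $T=1,2,4,\dots$, run $L_\epsilon$ consecutive epochs of length $T$, starting from $x^0$. If the result $(\alpha,u)$ has $\operatorname{gap}(\alpha)\le\epsilon$, output $\alpha$ and $w(\alpha)$ and stop.

### 3.4 Cost per Iteration

A round is *long* if it sums or broadcasts an $n$-vector, and *short* if it does so with at most $q$ numbers. Forming $\ell$ requires $X\alpha$ at one point, which takes one long round. Forming $\ell_j$ requires only the coordinates of $PX\alpha$ in a basis of the range of $P$, which takes one short round. An iteration therefore costs one long round and $m$ short rounds. The setup costs $O(q)$ rounds, and each gap test costs two.

## 4. Analysis

We begin with the progress made in one epoch.

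**Lemma 4.1** *If Algorithm 1 maps $x_0\in\operatorname{dom}F$ to $x_T$, then every minimizer $x^*$ of $F$ satisfies*
$$F(x_T)-f^*\le4|x_0-x^*|^2/(T+1)^2.$$

**Proof** Fix an outer iteration and let $H=\Phi+\Lambda$. By (6), $\Phi$ is $\theta A_m$-smooth in $|\cdot|$. Convexity, together with $\theta_jA_j=A_j-A_{j-1}=j/2$ and $\theta_j^2A_j\le1$, gives
$$A_jH(\bar e_j)\le A_{j-1}H(\bar e_{j-1})+\tfrac j2(\ell_j+\Lambda)(e_j)+\tfrac\theta2A_m|e_j-e_{j-1}|^2 .$$
The objective of (7) is $\theta(A_m+A_j)$-strongly convex in $|\cdot|$, and $\ell_j\le\Phi$. The last two terms above therefore sum to at most
$$\tfrac j2H(x^*)+\tfrac\theta2(A_m+A_{j-1})|x^*-e_{j-1}|^2-\tfrac\theta2(A_m+A_j)|x^*-e_j|^2 .$$
Summing over $j$ and dividing by $A_m$, we get
$$H(\bar e_m)\le H(x^*)+\tfrac\theta2|x^*-z|^2-\theta|x^*-e_m|^2 .$$
Let $x^+,z^+$ be the updated points. By (6) and the convexity of $\Psi$,
$$F(x^+)\le(1-\theta)(\ell+\Psi)(x)+\theta H(\bar e_m).$$
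Since $\ell\le F_1$ and $F_2$ is convex, the last two inequalities yield
$$F(x^+)-f^*\le(1-\theta)(F(x)-f^*)+\theta^2\big(|x^*-z|^2-|x^*-z^+|^2\big).$$
Divide by $\theta_t^2$ and sum over $t$, using $\theta_1=1$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$. ∎

### 4.1 Growth of the Dual Objective

The next assumption takes the place of (3). The data, the functions $g$ and $\xi_i$, and the partition are arbitrary, but are fixed before the noise is drawn.

**Assumption 4.2** *The $\zeta_i$ are independent, with positive continuously differentiable densities $p_i$ such that $\log p_i+\|\cdot\|^2/(2s^2)$ is convex.*

This covers $N(0,s^2I)$ and its convolution with any distribution. It also covers logistic, Student and Cauchy noise, with $s$ proportional to the scale.

Let $p=\prod_ip_i$ and $S=\nabla\log p(\zeta)$. The assumption gives
$$p(\zeta+d)\ge p(\zeta)\exp\big(S^\top d-\|d\|^2/(2s^2)\big)\quad\text{for all }d.\tag{10}$$
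Integrating over $\zeta$ shows $\mathbb E\exp(S^\top d)\le\exp(\|d\|^2/(2s^2))$. Expanding at $d=0$, we obtain $\mathbb ES=0$ and $\mathbb E\,SS^\top\preceq I/s^2$.

**Definition 4.3** *For $M\succeq0$, let $\Gamma(M)$ be the least $t\ge0$ such that every $\alpha\in\operatorname{dom}f$ admits a solution $\alpha^*$ of (2) with*
$$\|\alpha-\alpha^*\|_M^2\le2t\,(f(\alpha)-f^*).$$
*If there is no such $t$, put $\Gamma(M)=\infty$.*

The solutions of (2) are subgradients of the finite convex function $\zeta\mapsto-f^*$. Hence the solution is almost surely unique, and $\Gamma$ is then subadditive and positively homogeneous.

For a deterministic nonzero $M\succeq0$, put
$$\kappa_1=C\operatorname{tr}(M)/s,\qquad\kappa_\infty=C\|M\|/s .$$
The following lemma removes the sample size from the analysis. It shows that all nearly optimal points are close, in the seminorm of $M$, to one point that does not depend on the noise.

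**Lemma 4.4** *Under Assumption 4.2, there are a deterministic $\bar\alpha\in\mathbb R^N$ and a function $\Xi(\zeta)\ge0$ with $\mathbb E\,\Xi\le Cs(74\kappa_1+4\kappa_\infty\kappa)$ such that, almost surely,*
$$\|\alpha-\bar\alpha\|_M^2\le8\kappa_\infty(f(\alpha)-f^*)+\Xi\quad\text{for all }\alpha.$$

**Proof** *The center.* Let $\bar\xi_i(z)=\mathbb E[\xi_i(z-\zeta_i)-\xi_i(-\zeta_i)]$. This convex function has gradient $\mathbb E\nabla\xi_i(z-\zeta_i)$, and
$$\|\nabla\bar\xi_i(z+d)-\nabla\bar\xi_i(z)\|\le C\!\int|p_i(y+d)-p_i(y)|\,dy\le C\,\mathbb E|S_i^\top d|\le\frac Cs\|d\| .\tag{11}$$
Let $\bar w$ minimize $g(w)+\sum_i\bar\xi_i(X_i^\top w)$. Put
$$z=X^\top\bar w-\zeta,\qquad\tilde\alpha=-\nabla\xi(z),\qquad\bar\alpha=\mathbb E\tilde\alpha .$$
The vector $\tilde\alpha$ is defined almost surely. Its blocks are independent and bounded by $C$, so
$$\mathbb E\|X(\tilde\alpha-\bar\alpha)\|^2\le C^2\|X\|_F^2\le C\sigma s\kappa.\tag{12}$$

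Define $E(\alpha)=\xi(z)+\xi^*(-\alpha)+z^\top\alpha$. Then $E\ge0$, $E(\tilde\alpha)=0$, and
$$f(\alpha)=g^*(X\alpha)-\bar w^\top X\alpha+E(\alpha)-\xi(z).$$
Optimality of $\bar w$ means $X\bar\alpha\in\partial g(\bar w)$. Thus the $(1/\sigma)$-smooth function $g^*(v)-\bar w^\top v$ is minimized at $v=X\bar\alpha$, and
$$f(\alpha)-f^*\ge f(\alpha)-f(\tilde\alpha)\ge E(\alpha)-\frac{\|X(\tilde\alpha-\bar\alpha)\|^2}{2\sigma}.\tag{13}$$

*A bound at all scales.* Let $Y=M^{1/2}$, with column blocks $Y_i$, and let $V=C\|Y\|_F$, so that $V^2=Cs\kappa_1$. Define
$$J(u)=\xi(z+Y^\top u)-\xi(z)+u^\top Y\bar\alpha,\qquad Q(r)=r^{-1}\sup_{\|u\|\le r}J(u).$$
Since $J$ is convex and $J(0)=0$, the function $Q$ is nondecreasing. By (11), $\mathbb EJ(u)\le\kappa_\infty\|u\|^2/2$.

The vector contraction inequality (Maurer, 2016) states that, for $C$-Lipschitz functions $h_i$ and uniform sign vectors $\varepsilon\in\{\pm1\}^l$, $\varepsilon'\in\{\pm1\}^N$,
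$$\mathbb E\sup_{\|u\|\le r}\sum_i\varepsilon_ih_i(Y_i^\top u)\le\sqrt2\,C\,\mathbb E\sup_{\|u\|\le r}u^\top Y\varepsilon' .$$
The right side is at most $\sqrt2Vr$. Symmetrization therefore gives
$$\mathbb EQ(r)\le\kappa_\infty r/2+2\sqrt2V.$$
Changing $\zeta_i$ changes $Q(r)$ by at most $2C\|Y_i\|$. By the bounded differences inequality, $\Pr[Q(r)-\mathbb EQ(r)>x]\le\exp(-x^2/(2V^2))$ for $x\ge0$.

Put $r_j=jV/\kappa_\infty$ and
$$W=(1+2\sqrt2)V+\sup_{j\ge1}\big(Q(r_j)-\mathbb EQ(r_j)-jV/2\big)_+ .$$
The supremum has second moment at most $2V^2\sum_{j\ge1}\exp(-j^2/8)\le2\sqrt{2\pi}V^2$. Hence $\mathbb EW^2\le37V^2$. For $r\in(r_{j-1},r_j]$,
$$Q(r)\le Q(r_j)\le(j-1)V+W\le\kappa_\infty r+W .$$

*Conclusion.* The Fenchel–Young inequality gives $J(u)\ge-E(\alpha)-u^\top Y(\alpha-\bar\alpha)$. Maximizing over $\|u\|\le r$, we get
$$\|\alpha-\bar\alpha\|_M\le E(\alpha)/r+\kappa_\infty r+W\quad\text{for all }r>0 .$$
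Optimizing $r$ and squaring gives $\|\alpha-\bar\alpha\|_M^2\le8\kappa_\infty E(\alpha)+2W^2$. By (12) and (13), we may take
$$\Xi=2W^2+4\kappa_\infty\|X(\tilde\alpha-\bar\alpha)\|^2/\sigma.\qquad∎$$

We now remove the additive term $\Xi$ by a contact-set argument centered at $\bar\alpha$.

**Theorem 4.5** *Under Assumption 4.2, let $\nu=13\sqrt{\kappa_1(\kappa_1+\kappa_\infty\kappa)}$. Then $\Pr[\Gamma(M)>t]\le\nu/t$ for all $t>0$, and $\mathbb E\sqrt{\Gamma(M)}\le2\sqrt\nu$.*

**Proof** We may assume $t>\nu$, so that $t\ge8\kappa_\infty$. Write $f_y$ for the dual objective with $\zeta=y$. Let $\mathcal G$ be the set of $y$ for which some $\hat\alpha$ satisfies
$$f_y(\alpha)\ge f_y(\hat\alpha)+\|\alpha-\hat\alpha\|_M^2/(2t)\quad\text{for all }\alpha.$$
This set is closed, because $f_0$ is lower semicontinuous with bounded domain. If $\zeta\in\mathcal G$, then $\Gamma(M)\le t$.

Consider the finite convex function
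$$\phi(y)=\max_\alpha\ \{-f_y(\alpha)+\|\alpha-\bar\alpha\|_M^2/(2t)\}.$$
On the full-measure Borel set where $\phi$ is differentiable, the maximizer is $\hat\alpha(y)=\nabla\phi(y)$. On this set define
$$d(y)=M(\hat\alpha(y)-\bar\alpha)/t,\qquad\mathcal T(y)=y+d(y).$$
We establish three properties of $\mathcal T$.

First, expanding the square in the definition of $\hat\alpha$ gives
$$f_y(\alpha)-f_y(\hat\alpha)\ge d(y)^\top(\alpha-\hat\alpha)+\|\alpha-\hat\alpha\|_M^2/(2t).$$
This says that $\mathcal T(y)\in\mathcal G$.

Second, $\mathcal T$ preserves each coset of the range of $M$. Equip that range with the Euclidean norm $Mk\mapsto\|k\|_M$. If $y-y'=Mk$ and $\Delta=\hat\alpha(y)-\hat\alpha(y')$, then $\mathcal T(y)-\mathcal T(y')=M(k+\Delta/t)$. Monotonicity of $\nabla\phi$ gives $k^\top M\Delta\ge0$, so $\|k+\Delta/t\|_M\ge\|k\|_M$. Thus $\mathcal T$ has a 1-Lipschitz inverse on each coset. By Fubini's theorem, $\operatorname{vol}(\mathcal T^{-1}\mathcal B)\le\operatorname{vol}(\mathcal B)$ for every Borel set $\mathcal B$. Together with the first property, this gives
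$$\Pr[\zeta\in\mathcal G]\ge\int p(\mathcal T(y))\,dy.\tag{14}$$

Third, comparing $\hat\alpha$ with a minimizer of $f_y$ shows $f_y(\hat\alpha)-\min f_y\le\|\hat\alpha-\bar\alpha\|_M^2/(2t)$. Since $t\ge8\kappa_\infty$, Lemma 4.4 yields $\|\hat\alpha(\zeta)-\bar\alpha\|_M^2\le2\Xi$ almost surely.

Put $x=\sqrt{2\operatorname{tr}(M)\,\mathbb E\,\Xi}/(st)$. Lemma 4.4 gives $x\le\nu/t<1$. Using $\mathbb E\|S\|_M^2\le\operatorname{tr}(M)/s^2$, Cauchy–Schwarz and $\|M\|\le\operatorname{tr}M$, we find
$$\mathbb E|S^\top d(\zeta)|\le x,\qquad\mathbb E\|d(\zeta)\|^2/s^2\le x^2 .$$
By (14), (10) and Jensen's inequality,
$$\Pr[\zeta\in\mathcal G]\ge\exp(-x-x^2/2)\ge1-x.$$
Finally, $\mathbb E\sqrt{\Gamma(M)}\le\int_0^\infty\min\{1,\nu/r^2\}\,dr=2\sqrt\nu$. ∎

### 4.2 Linear Convergence

We first apply this estimate to the line-search method.

**Theorem 4.6** *Let Assumption 4.2 hold, let $\delta\in(0,1)$, and put $\underline\eta=\min\{1,2\beta(1-\tau)/K\}$. With probability at least $1-\delta$, iteration (5) satisfies, for every feasible starting point and every $t$,*
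$$f(\alpha^{t+1})-f^*\le\Big(1-\frac{\tau\underline\eta\,\delta}{76\,\kappa^{3/2}}\Big)(f(\alpha^t)-f^*).$$

**Proof** Optimality in (5) gives $\Delta_t(d^t)\le-\|d^t\|_B^2$. Since $X^\top X\preceq\sigma KB$, for $\eta\in[0,1]$ we have
$$f(\alpha^t+\eta d^t)-f(\alpha^t)\le\eta\Delta_t(d^t)+\tfrac12K\eta^2\|d^t\|_B^2\le\eta(1-K\eta/2)\Delta_t(d^t).$$
Hence $\eta_t\ge\underline\eta$. Let $\Gamma=\Gamma(B)$ and $\vartheta=1/(2\Gamma+1)$. Comparing $d^t$ with $\vartheta(\alpha^*-\alpha^t)$ in (5) and using convexity,
$$\Delta_t(d^t)\le(-\vartheta+\vartheta^2\Gamma)(f(\alpha^t)-f^*)\le-\frac{f(\alpha^t)-f^*}{4\Gamma+2}.$$
For $M=B$ we have $\kappa_\infty\le\kappa_1\le\kappa$. By Theorem 4.5, $\Gamma\le13\sqrt2\,\kappa^{3/2}/\delta$ with probability at least $1-\delta$. Then $4\Gamma+2\le76\kappa^{3/2}/\delta$, and the line-search condition gives the claim. ∎

The next lemma transfers dual accuracy to the primal problem. It is the conditional-gradient argument of Bach (2015), also used by Lee and Chang.

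**Lemma 4.7** *The point $\alpha^0$ of Algorithm 2 satisfies $f(\alpha^0)-f^*\le G/2$. If $0<\epsilon\le G$ and $f(\alpha)-f^*\le\epsilon^2/(8G)$, then $\operatorname{gap}(\alpha)\le\epsilon$.*

**Proof** Every feasible $\alpha$ has $\|X\alpha\|^2\le\sigma G$. By the Fenchel equality,
$$f(\alpha^0)+f^P(w^0)=g^*(X\alpha^0)-g^*(0)-\nabla g^*(0)^\top X\alpha^0\le G/2 .$$
For the second claim, let $w=w(\alpha)$ and $-\alpha'\in\partial\xi(X^\top w-\zeta)$. Then $\operatorname{gap}(\alpha)=w^\top X(\alpha-\alpha')+\psi(\alpha)-\psi(\alpha')$. For $\eta\in[0,1]$ it follows that
$$f^*\le f(\alpha+\eta(\alpha'-\alpha))\le f(\alpha)-\eta\operatorname{gap}(\alpha)+2\eta^2G.$$
Take $\eta=\epsilon/(4G)$. ∎

We can now prove the main upper bound.

**Theorem 4.8** *For every $\zeta$ with $\Gamma(B_q)<\infty$, Algorithm 2 stops after $O(q+\sqrt{1+K\Gamma(B_q)}\,L_\epsilon)$ long rounds. If Assumption 4.2 holds and $q\le\kappa$, the expected numbers of long and short rounds are, respectively,*
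$$O\big(q+\sqrt K\,\kappa^{3/4}q^{-1/4}L_\epsilon\big)\qquad\text{and}\qquad O\big(\sqrt K\,\kappa^{3/4}L_\epsilon\big).$$
*In particular, $q=\lfloor\kappa^{3/5}\rfloor$ gives $O(\sqrt K\kappa^{3/5}L_\epsilon)$ long rounds. All implied constants are absolute.*

**Proof** Let $\Gamma=\Gamma(B_q)$. Take $x=(\alpha,u)$ with $\mathcal E=F(x)-f^*<\infty$. Choose $\alpha^*$ as in Definition 4.3 and put $x^*=(\alpha^*,u(\alpha^*))$. Since $f(\alpha)\le F(x)$ and $x^*$ minimizes $F$,
$$\|\alpha-\alpha^*\|_{B_q}^2\le2\Gamma\mathcal E,\qquad\|v(x)-v(x^*)\|^2\le2\sigma\mathcal E .$$
By (9) and $D\preceq I$, these imply $\|u-u(\alpha^*)\|_D^2\le\sigma(4K\Gamma+4)\mathcal E$. Thus
$$|x-x^*|^2\le(12K\Gamma+8)\mathcal E.$$
By Lemma 4.1, each epoch of length $T\ge T_*:=10\sqrt{1+K\Gamma}$ halves $\mathcal E$. By Lemma 4.7, $L_\epsilon$ such epochs pass the gap test. The doubling therefore uses at most $4T_*L_\epsilon$ outer iterations, which proves the first claim.

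Write $B_q=M_1+M_2/A_m$, where $M_1$ and $M_2$ are obtained by replacing $D$ with $I-P$ and $P$. Both have $\kappa_1\le\kappa$. By (8), $M_1$ has $\kappa_\infty\le\kappa/q$, while $M_2$ has $\kappa_\infty\le\kappa$. Since $A_m\ge\sqrt q/4$, subadditivity and Theorem 4.5 give
$$\mathbb E\sqrt\Gamma\le2\sqrt{13\kappa}\,\big[(1+\kappa/q)^{1/4}+2q^{-1/4}(1+\kappa)^{1/4}\big]=O(\kappa^{3/4}q^{-1/4}).$$
Each outer iteration uses one long round and $m\le2q^{1/4}$ short rounds. ∎

If (3) holds, then $f-f^*$ is at least $\mu/2$ times the squared distance to the solution set (Bolte et al., 2017, Theorem 5). In that case $\Gamma(B_q)\le\|B\|/\mu$, so Algorithm 2 also has an accelerated rate under the hypothesis of Lee and Chang, with no noise.

### 4.3 Optimality of the Exponent

**Definition 4.9** *A product method knows $g$, $\xi$, $\zeta$ and all blocks $X_{[k]}^\top X_{[k]}$. In each query it chooses $\alpha$ and $w$, adaptively and possibly at random, and learns $X^\top w$ and all vectors $X_{[k]}\alpha_{[k]}$. Computation on this information is free.*

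Gradient, quasi-Newton and Hessian-free Newton methods fit this definition, as do CoCoA⁺ and iteration (5). Algorithm 2 needs $O(1)$ queries per long round: $O(q)$ queries determine $PX$, after which its short rounds need none.

We first study an auxiliary problem in dimension $d$, and then realize it with $\kappa\approx d^{5/3}$. Put
$$\rho=10^{-4},\qquad\eta=10^{-6},\qquad\lambda=\rho^2/(16d),\qquad\delta=d^{-3}.$$
Let $U$ be a Haar orthogonal $d\times d$ matrix, let $y\sim N(0,I_{2d})$, and let $b$ be uniform in the ball of radius $\rho\sqrt d$ in $\mathbb R^d$, all independent. With $Z=[I,U]$, consider the primal-dual pair
$$\min_w\ \tfrac\lambda2\|w\|^2-b^\top w+\|Z^\top w-y\|_1,\qquad\min_{a\in[-1,1]^{2d}}\varphi(a):=\frac{\|Za+b\|^2}{2\lambda}-y^\top a.\tag{15}$$
The almost surely unique solutions satisfy
$$\lambda w^*=Za^*+b,\qquad-a^*\in\partial\|\cdot\|_1(Z^\top w^*-y).\tag{16}$$
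Call $\mathcal I\subseteq\{1,\dots,2d\}$ *balanced* if $|\mathcal I|=d$ and each half of $\{1,\dots,2d\}$ contains more than $\eta d$ of its elements. Limits below refer to $d\to\infty$.

**Lemma 4.10** *(i) With probability $1-o(1)$, $\|y\|_1\le2d$ and $\|w^*\|\le4\sqrt d/\rho$.*

*(ii) With probability at least $3/4-o(1)$, the set $\mathcal I^*=\{i:|a_i^*|<1\}$ is balanced, and $|a_i^*|\le1-2\delta$ on it.*

**Proof** A spherical cap of chordal radius $1/5$ has measure at most $5^{1-d}$. Hence, for any fixed set $\mathcal N$ of at most $2^d$ unit vectors, with probability $1-o(1)$,
$$\|e-Ue'\|>1/5\quad\text{for all }e,e'\in\mathcal N.\tag{17}$$

*Proof of (i).* A unit vector with $\ell_1$ norm at most $2\rho\sqrt d$ has at most $k=\lfloor2\rho d\rfloor$ entries of magnitude above $d^{-1/2}$. Its other entries have norm at most $\sqrt{2\rho}<1/40$. The set of such vectors is therefore covered by $\binom dk81^k\le2^d$ balls of radius $1/20$, and contains a $1/10$-net of itself of at most this size. Applying (17) to the net, $w$ and $U^\top w$ cannot both belong to the set. This gives an inequality of Kashin's type,
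$$\|Z^\top w\|_1\ge2\rho\sqrt d\,\|w\|\quad\text{for all }w.$$
Also, $\|y\|_1\le2d$ with probability $1-o(1)$. Comparing $w^*$ with $0$ in (15) gives $\|Z^\top w^*\|_1-b^\top w^*\le2\|y\|_1$. Thus $\|w^*\|\le4\sqrt d/\rho$, simultaneously for all $b$ in the ball.

*The size of $\mathcal I^*$.* Fix such $U$ and $y$. Almost surely, $y_{\mathcal I}$ is outside the range of $Z_{\mathcal I}^\top$ whenever the columns of $Z_{\mathcal I}$ are dependent. So the set $\mathcal I$ of zero residuals at $w^*$ indexes independent columns. Outside $\mathcal I$ we have $a_i^*=\pm1$, and $a^*_{\mathcal I}$ is determined by
$$Z_{\mathcal I}^\top(Za^*+b)=\lambda y_{\mathcal I}.$$
For each of the finitely many choices of $\mathcal I$ and of the signs, this defines $a^*_{\mathcal I}$ as a surjective affine function of $b$. For almost every $b$, therefore, $\mathcal I=\mathcal I^*$, and the same choice satisfies (16) in a neighborhood of $b$.

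In that neighborhood, the derivative of $b\mapsto w^*$ is $\lambda^{-1}$ times the projector onto $\ker Z_{\mathcal I}^\top$. Its trace is $(d-|\mathcal I^*|)/\lambda$. The map $b\mapsto w^*$ is Lipschitz, so the divergence theorem on the ball gives
$$\mathbb E_b(d-|\mathcal I^*|)\le\lambda\cdot\frac d{\rho\sqrt d}\cdot\frac{4\sqrt d}\rho=\frac14 .$$
Hence $|\mathcal I^*|=d$ with probability at least $3/4-o(1)$.

*Balance.* Write $a^*=(a_1,a_2)$, with sign vectors $e_1,e_2\in\{\pm1\}^d$. By (16) and (i), $\|a_1+Ua_2\|\le10^{-3}\sqrt d$. Suppose the second half contains at most $\eta d$ elements of $\mathcal I^*$. Then $\|a_2-e_2\|\le10^{-3}\sqrt d$, so $\|a_1+Ue_2\|\le0.002\sqrt d$. It follows that
$$\|a_1-e_1\|^2\le d-\|a_1\|^2\le0.004\,d,$$
and hence $\|e_1+Ue_2\|<\sqrt d/5$. This contradicts (17) for the normalized sign vectors. The first half is treated in the same way.

*Distance from the boundary.* Fix everything except $y_i$. Suppose two values of $y_i$, differing by $t$, both give $a_i^*\in(1-2\delta,1)$. Let $\Delta$ be the difference of the solutions, and let $H=Z^\top Z/\lambda$. The optimality conditions give $(H\Delta)_i=t$ and $\Delta^\top H\Delta\le t\Delta_i$. By Cauchy–Schwarz,
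$$t^2\le H_{ii}\,\Delta^\top H\Delta\le2\delta|t|/\lambda .$$
These values of $y_i$ thus lie in an interval of length $2\delta/\lambda$. The same holds near $-1$. A union bound over $i$ costs $O(d\delta/\lambda)=o(1)$. ∎

**Lemma 4.11** *A method that knows $y,b$ and makes at most $\eta d/4$ queries to $Z$ outputs a point within $d^{-13}$ of $a^*$ with probability at most $1/4+o(1)$.*

**Proof** We may assume that the output $a$ lies in the cube. Two more queries reveal $\nabla\varphi(a)$, and hence
$$\gamma(a):=\|\nabla\varphi(a)\|_1+\nabla\varphi(a)^\top a\ \ge\ \varphi(a)-\varphi(a^*).$$
Let $\mathcal S$ be the event that $\gamma(a)\le d^{-11}$ and that $\mathcal I=\{i:|a_i|\le1-\delta\}$ is balanced. This event is determined by the transcript, in which we include $y$, $b$ and the random bits.

We have $\gamma(a^*)=0$, and $\gamma$ is $O(d^{3/2})$-Lipschitz on the cube when $\|y\|_1\le2d$. On the events of Lemma 4.10, success therefore implies $\mathcal S$ for large $d$. It remains to show $\Pr[\mathcal S]=o(1)$.

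Condition on a transcript in $\mathcal S$. Each query reveals $U$ on at most two new vectors, so $U$ is known on a subspace $\mathcal V$ of dimension less than $\eta d$. By invariance of Haar measure and induction over the queries, $U$ is conditionally a uniform isometry from $\mathcal V^\perp$ to $(U\mathcal V)^\perp$.

Let $E_1,E_2\subseteq\mathbb R^d$ be the coordinate subspaces given by the two halves of $\mathcal I$. Since $\dim E_2>\eta d$, there is a unit vector $e\in E_2\cap\mathcal V^\perp$. Reveal $U$ also on $E_2'=E_2\cap e^\perp$. The subspace $\mathcal V+E_2'$ is orthogonal to $e$, and its dimension is at most $d-2$ because $\dim E_2<(1-\eta)d$. So $Ue$ remains uniform on the unit sphere of a subspace of dimension at least two.

If the sum $E_1+UE_2'$ is not direct, then $Z$ has a null vector supported on $\mathcal I$. Otherwise this sum is a hyperplane, and $Ue$ lies within $\delta$ of it with probability at least $\frac2\pi\arcsin\delta\ge\delta/2$. In either case, with conditional probability at least $\delta/2$, some unit vector $k$ supported on $\mathcal I$ has $\|Zk\|\le\delta$.

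For such $k$, both $a\pm\delta k$ lie in the cube. Let $\Gamma(I)$ be the constant of Definition 4.3 for (15). By uniqueness of $a^*$ and the parallelogram law,
$$\frac{\delta^2}{\Gamma(I)}\le\varphi(a+\delta k)+\varphi(a-\delta k)-2\varphi(a^*)\le2d^{-11}+\frac{\delta^4}\lambda=O(d^{-11}).$$
Hence $\Gamma(I)=\Omega(d^5)$.

On the other hand, Theorem 4.5 applies for each fixed $U,b$, with $\kappa_1=2d$, $\kappa_\infty=1$ and $\kappa=O(d^2)$, so that $\nu=O(d^{3/2})$. We conclude that $\Pr[\mathcal S]\,\delta/2=O(d^{-7/2})$, that is, $\Pr[\mathcal S]=O(d^{-1/2})$. ∎

Problem (15) has $\kappa\asymp d^2$, which gives only the exponent $1/2$. To reach $3/5$, we replace each instance by a group of instances whose noise averages out.

**Theorem 4.12** *There is an absolute $c>0$ such that the following holds for all large $\bar\kappa$. For every product method making at most $c\,\bar\kappa^{3/5}(\log\bar\kappa)^{-3/10}$ queries, there is a problem (1) with $K=2$, absolute-deviation losses, standard Gaussian noise, $\kappa\le\bar\kappa$ and $G\le\bar\kappa^2$, on which its output satisfies $f(\alpha)-f^*\le\bar\kappa^{-18}$ with probability less than $1/2$.*

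**Proof** *The instance.* Put
$$r=\lceil d^{2/3}\rceil,\qquad\sigma=\lambda/3,\qquad C=3/\sqrt r,\qquad\chi^2=3\sigma\sqrt{r\log d}.$$
The model is $(w,u,v)\in\mathbb R^d\times\mathbb R^{2d}\times\mathbb R^{2d\times r}$. For a vector $b'$, the regularizer is
$$g(w,u,v)=\tfrac\sigma2(\|w\|^2+\|u\|^2+\|v\|_F^2)+\|u\|_1-b'^\top w .$$
Let $\bar v_i=r^{-1}\sum_jv_{ij}$. Instance $(i,j)$, for $i\le2d$ and $j\le r$, contributes the loss
$$C\,\big|\,r^{-1/2}(Z^\top w-u)_i+\chi(v_{ij}-\bar v_i)-\zeta_{ij}\big| .$$
Machine 1 holds the instances with $i\le d$, and machine 2 the rest. The diagonal Gram blocks do not depend on $U$, and a query to $X$ can be answered with one query to $Z$. Moreover,
$$\kappa\le\frac{2dr\,C}\sigma\Big(\frac2r+\chi^2\Big)=O(d^{5/3}\sqrt{\log d}),\qquad G=6d\sqrt r\,\kappa .$$
Take $d=\lfloor c'\bar\kappa^{3/5}(\log\bar\kappa)^{-3/10}\rfloor$ with a small absolute $c'$. Then $\kappa\le\bar\kappa$, $G\le\bar\kappa^2$ and $\bar\kappa^{-18}\le d^{-30}$. Let $c=c'\eta/8$.

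*Its solution.* Put $y_i=r^{-1/2}\sum_j\zeta_{ij}$ and $\zeta'_{ij}=\zeta_{ij}-y_i/\sqrt r$. Then $y$ is standard Gaussian and independent of $\zeta'$. Let $w^*,a^*$ solve (15) with $b=b'+\sigma Zy$, and define
$$u^*=Z^\top w^*-y,\qquad v^*=\zeta'/\chi,\qquad t=a^*-\sigma u^*,\qquad\alpha^*_{ij}=\frac{t_i}{\sqrt r}+\frac{\sigma\zeta'_{ij}}{\chi^2}.$$
All residuals vanish at $(w^*,u^*,v^*)$. From (16), $ZZ^\top=2I$ and $\lambda=3\sigma$, we get $Zt=\sigma w^*-b'$. Hence
$$X\alpha^*=(Zt,-t,\sigma v^*)\in\partial g(w^*,u^*,v^*).$$
So $\alpha^*$ solves (2) provided that all $|\alpha_{ij}^*|\le C$. This holds whenever
$$\sigma\|u^*\|\le1\quad\text{and}\quad\max_{i,j}|\zeta'_{ij}|\le3\sqrt{\log d}.\tag{18}$$
By (16), $a^*$ is the projection of $t$ onto the cube. Also $t_i=r^{-1/2}\sum_j\alpha^*_{ij}$. Thus $a^*$ is a known 1-Lipschitz function of $\alpha^*$.

*The reduction.* Suppose the method succeeds with probability at least $1/2$ for every $U$ and $b'$. Theorem 4.5 with $M=I$ gives $\nu=O(d^2)$ for this instance, so $\Gamma(I)\le d^3$ with probability $1-o(1)$, uniformly in $U,b'$. With probability at least $1/2-o(1)$, the dual solution is then unique and the output is within $d^{-13}$ of it. This remains true when $U$ is Haar and $b'$ is uniform in the ball, independently of each other and of $\zeta$.

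Now take a random problem (15). Compute $b'=b-\sigma Zy$ with one query, sample $\zeta'$, and run the method on the resulting instance. Translating a ball of radius $\rho\sqrt d$ by a vector $k$ changes its uniform law by at most $\sqrt d\,\|k\|/\rho$ in total variation. The law of $(U,\zeta,b')$ is therefore within
$$\sqrt d\,\sigma\,\mathbb E\|Zy\|/\rho\le\sqrt2\,d\sigma/\rho<10^{-3}$$
of the independent law just considered.

By Lemma 4.10(i) and a Gaussian union bound, (18) holds with probability $1-o(1)$. We thus recover $a^*$ to within $d^{-13}$ with probability at least $0.499-o(1)$, using at most $\eta d/4$ queries. This contradicts Lemma 4.11. ∎

On these instances $L_\epsilon=O(\log\bar\kappa)$. For two machines, Theorems 4.8 and 4.12 therefore match up to a factor $O(\log^{13/10}\bar\kappa)$.

## 5. Related Works

Our results relate to two lines of research. The first concerns rates for distributed dual methods. Without a growth condition, CoCoA⁺ needs $O(1/\epsilon)$ rounds for Lipschitz losses (Ma et al., 2017b), and its accelerated versions remain sublinear (Ma et al., 2017a; Zheng et al., 2017). Lee and Chang (2017) obtain linear convergence from (3), which they verify for polyhedral losses through the error bound of Wang and Lin (2014). Lee and Wright (2019) and Peng et al. (2018) sharpen the analysis of such line-search methods. The deterministic part of our Theorem 4.6 follows their argument.

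Those linear rates, and their restarted accelerations, take the growth constant as given. The Euclidean constant cannot give a size-free bound even under Assumption 4.2. Take $n=1$, $X_i=1$, $g(w)=w^2/2$, $\xi_i=|\cdot|/l$ and standard Gaussian noise, so that $\kappa=1$. Since $|w^*|\le1$, with high probability some residual $r_i=w^*-\zeta_i$ is nonzero and of size $O(\log l/l)$. Flipping the sign of $\alpha_i^*$ moves a distance $2/l$ and raises $f$ by $2|r_i|/l+2/l^2$. Hence $\mu=O(\log l)$ and $\|X\|^2/(\sigma\mu)=\Omega(l/\log l)$.

The second line explains fast convergence by the structure of typical instances. The closest idea is the analysis of almost smooth losses by Shalev-Shwartz and Zhang (2013, Section 5). Their rate improves when few residuals lie near a kink, but depends on the realized residuals. Generic quadratic growth under linear perturbation is known qualitatively (see Drusvyatskiy et al., 2016). Within smoothed analysis (Spielman and Teng, 2004), Anagnostides and Sandholm (2024) obtain linear rates for matrix games that are polynomial in the dimensions. Cortild and Cartis (2026) study gradient and Newton-type methods on randomly perturbed objectives. We know of no earlier linear rate for general Lipschitz losses and arbitrary designs that is free of both $l$ and $n$.

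Several of our tools are borrowed:

- The volume argument in Theorem 4.5 adapts the Alexandrov–Bakelman–Pucci method (Caffarelli and Cabré, 1995).
- Inequality (11) is a standard randomized smoothing estimate (Duchi et al., 2012).
- Algorithm 2 combines gradient sliding (Lan and Ouyang, 2022), restarts, and deflation (Nicolaides, 1987).
- Lemma 4.10(i) reproves a form of the theorem of Kashin (1977).
- Lemma 4.11 uses the hidden random matrix method (Braverman et al., 2020; Dereziński et al., 2026).

The contributions here are the size-free growth bound obtained through Lemma 4.4, the round complexities that follow from it, and the grouping construction that makes $3/5$ tight.

## 6. Applications

### 6.1 Regression

Let $\|x_i\|\le R$ and $y_i=y_i^0+\zeta_i$, with arbitrary $y_i^0$. Consider
$$\frac\lambda2\|w\|^2+h(w)+\frac1l\sum_{i=1}^l\ell(x_i^\top w-y_i),$$
where $h$ is proper, closed and convex, and $\ell$ is convex and 1-Lipschitz. This includes least absolute deviations, quantile regression and support vector regression, with ridge or elastic-net regularization.

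Here Assumption 4.2 describes ordinary response noise, and the algorithm solves the observed problem without perturbing it. No linear model for $y_i^0$ and no similarity between machines is assumed. For $R^2\ge\lambda s$, the expected number of long rounds is
$$O\Big(\sqrt K\Big(\frac{R^2}{\lambda s}\Big)^{3/5}\log\frac{2R^2}{\lambda\epsilon}\Big).$$

### 6.2 Classification and Structured Prediction

The binary and multi-class hinge losses are Lipschitz, so the theorems apply when their target margins are independently perturbed. For these models, the result is a smoothed analysis. Structured SVM is covered in the same way, although $\|X_i\|_F$, and hence $\kappa$, can grow with the number of output structures.

## 7. Discussion

The size-free bounds are probabilistic and do not cover adversarial labels. Some restriction is to be expected, since Arjevani and Shamir (2015) prove an $\Omega(1/\sqrt{\lambda\epsilon})$ round lower bound for span-type methods on worst-case Lipschitz, strongly convex problems.

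Our lower bound concerns product methods that solve the dual problem or certify a duality gap. It does not cover arbitrary communication protocols or uncertified primal outputs. When short rounds are counted too, the best exponent for product methods lies between $3/5$ and $3/4$, and we have not determined it. We also leave open the optimal dependence on $K$ and the effect of inexact local solvers. We report no experiments.

## 8. Conclusions

Independent label noise can replace the KL hypothesis in the analysis of distributed block-diagonal methods. It gives linear convergence for every convex Lipschitz loss, at a rate that depends on neither the number of instances nor the number of features. On a fixed number of machines, $O(\kappa^{3/5}\log(G/\epsilon))$ model-sized messages suffice in expectation, and no product method has a smaller exponent.
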